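\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dsdat}{dSDA$_{\rm t}$}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\mat}{mat}

\title{Rank Lower Bounds for Decoupled Doubling with Truncation\\
for Large-Scale Algebraic Riccati Equations}
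\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The truncated decoupled doubling algorithm of Guo, Chu, Liang and Lin doubles a
Krylov basis at each step and then compresses it. We ask how small the compressed
bases can be, for any truncation rule and any kernel, if the $2$-norm error is to
be comparable to that of the best rank-$r$ approximation of the solution. For a
continuous-time Riccati equation with a stable state matrix and $l$ outputs, on
which doubling has converged after $k$ steps, dimension $\sqrt{2^klr}$ suffices.
For infinitely many $(k,l,r)$, no smaller dimension does in the worst case. For
$l=r=1$, the order $2^{k/2}$ can be necessary even when the state matrix is normal,
all kernels are well conditioned, and every exact iterate is within $O(\eps)$ of
rank one: smaller bases leave an error of order $\sqrt{\eps}$. If the shift and the
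power may change at every step, the number of steps times the squared dimension
must still reach the order of the equation in the worst case, up to a logarithmic
factor. Finally, rules that see only the Krylov vectors generated so far need
dimension proportional to $2^k$, at a fixed accuracy, on a family of normal
examples for which dimension three is enough.
\end{abstract}

\noindent\textbf{Key words.} continuous-time algebraic Riccati equation, decoupled
structure-preserving doubling algorithm, truncation, lower bound

\smallskip
\noindent\textbf{AMS subject classifications.} 15A24, 65F45, 65F55, 68Q17

\section{Introduction}
We consider the continuous-time algebraic Riccati equation (CARE)
\begin{equation}\label{eq:care}
A^{\T}X+XA-XBB^{\T}X+C^{\T}C=0,
\end{equation}
with $A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $0\ne C\in\R^{l\times n}$.
Throughout, $A$ is stable, so there is exactly one solution $X\ge0$ \cite{LR}. The
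Lyapunov case $B=0$ is included.

When $n$ is large, $X$ is approximated by a matrix of low rank. Conditions under
which its eigenvalues decay quickly are given in \cite{Penzl,BES,BB,MS}. The
rational Krylov subspace method (RKSM) \cite{Sim} and the RADI iteration
\cite{RADI} build such an approximation by adding a few columns per step. The
structure-preserving doubling algorithm (SDA) \cite{CFL,LX} converges
quadratically, but its low-rank versions \cite{LCLW,CW,ZX} double the number of
columns per step unless they truncate; see the survey \cite{Pol}.

Guo, Chu, Liang and Lin \cite{GCLLa} found a decoupled form of the SDA, the dSDA,
in which the $k$th iterate is expressed by a Krylov matrix with $2^kl$ columns and
an explicit kernel. Their algorithm \dsdat\ \cite{GCLLb} truncates in a way that
keeps this form. Each step multiplies the retained basis by a power of the Cayley
transform of $A$, appends the result, and compresses it by a singular value
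decomposition. The analysis in \cite[Section~4]{GCLLb} bounds the error when the
truncation tolerances are small enough. It does not bound the ranks that such
tolerances produce.

One would like these ranks to be comparable to the numerical rank of $X$. This is
plausible, because the exact iterates satisfy $0\le H_k\le X$, so their eigenvalues
are bounded by those of $X$. In this paper we show that no truncation rule achieves
this in general, and we determine the worst-case ranks.

The closest earlier results concern particular algorithms. Truncation errors are
analyzed for doubling in \cite{CW,GCLLb} and for Krylov solvers in \cite{PK}. For
matrix differential equations, Dolbeault, Sachsenmaier and Zoccolan \cite{DSZ} show
that a rank overhead is sharp for a specific step-truncation method. We know of no
earlier lower bound for doubling that covers all truncation rules, apart from the
fact that an approximation of rank $w$ has error at least $\lambda_{w+1}(X)$.

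Our starting point is that the coefficient vectors produced by doubling and
truncation are quantized tensor trains \cite{Os,Kh}. The ranks of such objects are
those of certain unfolding matrices, a principle also familiar from algebraic
branching programs \cite{Nisan}. The main work is to construct Riccati equations,
with solutions of low numerical rank, for which these unfoldings cannot be
compressed.

\subsection*{Main Contributions}
We call the largest dimension retained during a run its \emph{width}. In (1), (2)
and (4), the shift is fixed before the equation is chosen.
\begin{enumerate}[(1)]
\item Width $\sqrt{2^klr}$ suffices for the error $\lambda_{r+1}(X)+\|X-H_k\|$
(Theorem~\ref{thm:upper}). When $2^jl=2^{k-j}r$ for some $0\le j<k$, this number is
exact in the worst case. There are Lyapunov equations with $H_k=X$ on which every
smaller width misses $\lambda_{r+1}(X)$ by an arbitrarily large factor, however many
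steps are taken (Theorem~\ref{thm:exact}).

\item For even $k\ge4$, we construct a CARE of order $2^k+1$ with normal $A$ and
$m=l=1$. Its kernels have condition number below $1.01$, and its iterates are within
$\frac43\eps$ of rank one. The best error is $\Theta(\sqrt\eps)$ for every width
limit $1\le w<2^{k/2-1}$, and $O(\eps)$ for width $2^{k/2}$
(Theorem~\ref{thm:normal}). When $A+A^{\T}<0$, the loss can always be limited to
such a square root (Theorem~\ref{thm:diss}).

\item Changing the shifts does not remove the obstruction. On another CARE of the
same family, $K$ steps of width $w$, with arbitrary complex shifts and powers up to
$\tau$, leave an error $\Omega(\sqrt\eps)$ unless $Kw^2=\Omega(n/\log(\tau n))$
(Theorem~\ref{thm:shifts}). This trade-off is sharp up to logarithmic factors.

\item The upper bound in (1) uses the final iterate to decide the early truncations.
A rule that sees only the Krylov vectors generated so far, as the \dsdat\ does, can
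need width $\Omega(\eps^22^k)$ to reach the error $1/12$. This holds for randomized
rules too, on normal Lyapunov equations with $1\le\|X\|\le8$ for which width three
can reach the error $O(\eps)$ (Theorem~\ref{thm:causal}).
\end{enumerate}
All results concern the forward error in exact arithmetic. The lower bounds apply to
the decoupled recursion of Definition~\ref{def:scheme} and its extension in
Definition~\ref{def:var}. They do not cover the coupled algorithms
\cite{LCLW,CW,ZX}, and they do not concern symmetric $A$.

\subsection*{Organization}
Section~\ref{sec:prelim} collects the results that we quote.
Section~\ref{sec:schemes} defines truncation schemes and gives the upper bounds.
Lower bounds for arbitrary and for causal truncation are proved in
Sections~\ref{sec:lower} and~\ref{sec:causal}, and Section~\ref{sec:concl} concludes.
Two longer proofs are placed in Appendices~\ref{app:family} and~\ref{app:shifts}.

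\subsection*{Notations}
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the $2$-norm and the Frobenius norm,
$\cR(\cdot)$ for the range, and $(\cdot)^*$ for the conjugate transpose. The
eigenvalues of a symmetric matrix are $\lambda_1\ge\lambda_2\ge\cdots$, and
inequalities between symmetric matrices refer to the semidefinite order. Entries of
vectors and matrices are indexed from $0$, and $e_0,e_1,\dots$ are the unit vectors.
A semicolon stacks blocks vertically. For a function $g$, we put
$\|g\|_\infty=\max_{|z|=1}|g(z)|$.

\section{Preliminaries}\label{sec:prelim}
For a shift $\gamma>0$, let
\[
M=(A^{\T}-\gamma I)^{-1}(A^{\T}+\gamma I),\qquad
U_t=(M^{\T})^t(A-\gamma I)^{-1}B,\qquad
V_t=M^t(A^{\T}-\gamma I)^{-1}C^{\T},
\]
and $\breve U_k=[U_0,\dots,U_{2^k-1}]$, $\breve V_k=[V_0,\dots,V_{2^k-1}]$. The matrix
$M$ is denoted by $\widetilde A_\gamma^{\T}$ in \cite{GCLLb}. Its spectral radius is
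less than one.

\begin{lemma}[{\cite[(9) and Theorem~3.2]{GCLLa}, \cite{LX}}]\label{lm:dsda}
The SDA iterates for \eqref{eq:care} are
\begin{equation}\label{eq:dsda}
H_k=2\gamma\,\breve V_k(I+Y_k^{\T}Y_k)^{-1}\breve V_k^{\T},\qquad
Y_0=B^{\T}V_0,\quad
Y_{k+1}=\begin{bmatrix}0&Y_k\\ Y_k&2\gamma\,\breve U_k^{\T}\breve V_k\end{bmatrix}.
\end{equation}
They satisfy $0\le H_0\le H_1\le\cdots\le X$ and converge to $X$.
\end{lemma}

We call $(I+Y_k^{\T}Y_k)^{-1}$ the kernel. For $B=0$ it is the identity, and
\eqref{eq:dsda} is the squared Smith iteration.

\begin{remark}\label{rk:real}
We write our examples for $\gamma=1$. Passing to
$(\gamma A,\sqrt\gamma B,\sqrt\gamma C)$ transfers them to any other prescribed shift
without changing $M$, $X$ or $H_k$. For $\gamma=1$, any real $M$ of spectral radius
less than one and any $V_0\ne0$ arise from a CARE with stable $A$, namely
\[
A^{\T}=(M-I)^{-1}(M+I),\qquad C^{\T}=2(M-I)^{-1}V_0 .
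\]
If $M$ is normal, so is $A$. In that case $A+A^{\T}<0$, and an orthogonal change of
coordinates makes $A$ block diagonal with blocks of order at most two.
\end{remark}

We also need the inertia theorem and a form of Warren's bound \cite{Warren}.

\begin{lemma}[\cite{OS}]\label{lm:inertia}
Let $F$ be real, $Z$ be real symmetric, and $FZ+ZF^{\T}>0$. Then $F$ has no eigenvalue
on the imaginary axis, and the number of its eigenvalues in the right half-plane
equals the number of positive eigenvalues of $Z$.
\end{lemma}

\begin{lemma}[{\cite[Corollary~2.1]{GJ}}]\label{lm:warren}
Consider $R$ real polynomials of degree at most $d$ in $P\le R$ real variables, where
$d\ge1$. Their vector of signs takes at most $(8\mathrm{e}dR/P)^P$ values in
$\{-1,0,1\}^R$.
\end{lemma}

\section{Truncation Schemes}\label{sec:schemes}
\subsection{Width and Error}
\begin{definition}\label{def:scheme}
A \emph{scheme} of depth $K$ is a sequence of subspaces of $\R^n$ with
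\begin{equation}\label{eq:scheme}
\cV_0\subseteq\cR(V_0),\qquad
\cV_{j+1}\subseteq\cV_j+M^{2^j}\cV_j\quad(0\le j<K).
\end{equation}
Its \emph{width} is $\max_j\dim\cV_j$, and its \emph{error} is
\[
\err(\cV_K)=\min\{\|X-\widetilde X\|:\ \widetilde X=\widetilde X^*,\
\cR(\widetilde X)\subseteq\cV_K\}.
\]
\end{definition}

The \dsdat\ obtains its basis $\mathcal Q_{j+1}^V$ by orthonormalizing
$[\mathcal Q_j^V,M^{2^j}\mathcal Q_j^V]$ and keeping some linear combinations of the
columns \cite[Section~3]{GCLLb}. Hence $\cR(V_0)$ and the ranges of its truncated
iterates $\widetilde H_j$ form a scheme, whatever the tolerances, and
$\|X-\widetilde H_K\|\ge\err(\cV_K)$. The definition allows much more. The subspaces
may be chosen with knowledge of $X$, the final kernel is the best possible one, and
nothing is charged for the dual iterates.

One truncation constrains all later steps, as follows.

\begin{lemma}\label{lm:cut}
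Given a scheme of depth $K$ and an integer $j\ge0$, let $L=2^j$ and $i=\min\{j,K\}$.
There is a subspace $\cP\subseteq\R^{Ll}$ with $\breve V_j\cP=\cV_i$ and
$\dim\cP=\dim\cV_i$. For any such $\cP$,
\begin{equation}\label{eq:cut}
\cV_K\subseteq\sum_{s\ge0}M^{sL}\,\breve V_j\cP .
\end{equation}
\end{lemma}
\begin{proof}
By induction, $\cV_i\subseteq\cR(\breve V_i)\subseteq\cR(\breve V_j)$. Let $\cP$ be
spanned by preimages of a basis of $\cV_i$. The right-hand side of \eqref{eq:cut}
contains $\cV_i$ and is invariant under $M^L$. Every step after the $i$th, if there
is one, uses a power of $M^L$.
\end{proof}

\subsection{Upper Bounds}
The first bound is the tensor-train decomposition \cite{Os} in the present notation.

\begin{theorem}\label{thm:upper}
For $k\ge0$ and $1\le r<n$, there is a scheme of depth $k$ with
\[
\dim\cV_j\le\min\{2^jl,\,2^{k-j}r\}\le\sqrt{2^klr},\qquad
\err(\cV_k)\le\lambda_{r+1}(X)+\|X-H_k\| .
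\]
If $2^k\ge n$, the term $\|X-H_k\|$ can be omitted.
\end{theorem}
\begin{proof}
The truncated eigendecomposition of $H_k$ with $r$ terms has range
$\cR(\breve V_kZ)$ for some $Z\in\R^{2^kl\times r}$. Its distance from $H_k$ is
$\lambda_{r+1}(H_k)\le\lambda_{r+1}(X)$. Cut each column of $Z$ into $2^{k-j}$
consecutive pieces of length $2^jl$. Let $\cP_j$ be the span of all these pieces, and
put $\cV_j=\breve V_j\cP_j$. The dimension bound is clear, and \eqref{eq:scheme}
follows from $\breve V_{j+1}[p;p']=\breve V_jp+M^{2^j}\breve V_jp'$.

If $2^k\ge n$, then $\cR(\breve V_k)$ contains $\cR(V_t)$ for all $t$ by the
Cayley--Hamilton theorem. It therefore contains $\cR(X)$, and we may truncate $X$ in
place of $H_k$.
\end{proof}

For dissipative $A$, width $r$ attains the square root of the best relative error.
The use of the inertia of a shifted solution is borrowed from Hankel-norm
approximation \cite{Glover}.

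\begin{theorem}\label{thm:diss}
Let $A+A^{\T}<0$, $1\le r<n$ and $\lambda>\lambda_{r+1}(X)$. For all sufficiently
large $K$, some scheme of depth $K$ and width at most $r$ has error at most
$2\sqrt{\lambda\|X\|}$.
\end{theorem}
\begin{proof}
Choose $\mu\in(\lambda_{r+1}(X),\lambda)$ that is not an eigenvalue of $X$. Put
$Z=X-\mu I$ and $F=A^{\T}+\frac12C^{\T}CZ^{-1}$. By \eqref{eq:care},
\[
FZ+ZF^{\T}=XBB^{\T}X-\mu(A+A^{\T})>0 .
\]
By Lemma~\ref{lm:inertia}, the invariant subspace $\mathcal W$ of $F$ for the right
half-plane has dimension at most $r$, and $\mathcal W^\perp$ is the stable invariant
subspace of $F^{\T}$. Along a solution of $\dot x=F^{\T}x$ in $\mathcal W^\perp$, the
quantity $x^{\T}Zx$ is nondecreasing and tends to zero. Hence
$x^{\T}Xx\le\mu\|x\|^2$ on $\mathcal W^\perp$. With $P$ the orthogonal projector onto
$\mathcal W$, this means $\|X^{1/2}(I-P)\|\le\sqrt\mu$, so
\begin{equation}\label{eq:PXP}
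\|X-PXP\|=\|X(I-P)+(I-P)XP\|\le2\sqrt{\mu\|X\|}.
\end{equation}

If $\mathcal W=\{0\}$, we are done. Otherwise, let $W$ be a basis matrix of
$\mathcal W$, with $FW=W\Lambda$. The columns of
\[
(A^{\T}-\gamma I)W(\Lambda+\gamma I)-(A^{\T}+\gamma I)W(\Lambda-\gamma I)
=2\gamma(A^{\T}W-W\Lambda)
\]
lie in $\cR(C^{\T})$. Thus $\cR(W-MW\Gamma)\subseteq\cR(V_0)$, where
$\Gamma=(\Lambda-\gamma I)(\Lambda+\gamma I)^{-1}$ has spectral radius less than one.
The matrices $W_j=W-M^{2^j}W\Gamma^{2^j}$ satisfy
\[
W_{j+1}=W_j+M^{2^j}W_j\Gamma^{2^j},
\]
so their ranges form a scheme. Since $W_j\to W$, the orthogonal projectors onto these
ranges converge to $P$. The result follows from \eqref{eq:PXP} and $\mu<\lambda$.
\end{proof}

\section{Lower Bounds for Arbitrary Truncation}\label{sec:lower}
From now on, $M$, $V_t$ and $H_k$ refer to $\gamma=1$, as do all schemes unless another
shift is mentioned.

\subsection{The Exact Threshold}
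\begin{theorem}\label{thm:exact}
Let $l,r\ge1$ and $0\le j<k$ satisfy $2^jl=2^{k-j}r$, and denote this number by
$w_*=\sqrt{2^klr}$. For every $0<\eps<1$ there is a CARE of order $n=2^kl$, with $l$
outputs and $B=0$, such that
\begin{enumerate}[(a)]
\item $H_k=X$, and $X$ has $r$ eigenvalues equal to $1$ and $n-r$ equal to $\eps$;
\item every scheme of width $w<w_*$, of any depth, has error at least
\begin{equation}\label{eq:exact}
\Bigl(1+\frac{w}{\eps(w_*-w)}\Bigr)^{-1/2}.
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
Put $d=2^{k-j}$, so that $w_*=dr$ and $n=dw_*$. Partition
$I_{w_*}=[E_0,\dots,E_{d-1}]$ into blocks of $r$ columns. Then
$\Xi=d^{-1/2}[E_0;\dots;E_{d-1}]\in\R^{n\times r}$ has orthonormal columns. Let $J$ be
the $n\times n$ matrix with blocks $I_l$ on the first block subdiagonal and zeros
elsewhere. Using Remark~\ref{rk:real}, define
\[
S=\sqrt\eps\,I+(1-\sqrt\eps)\,\Xi\Xi^{\T},\qquad
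M=SJS^{-1},\qquad \sqrt2\,V_0=S[I_l;0].
\]
Then $\sqrt2\,\breve V_k=S$, and $V_t=0$ for $t\ge2^k$. Hence $H_k=X=S^2$, which
gives (a).

For $p\in\R^{w_*}$, the vector $\sqrt2M^{s2^j}\breve V_jp$ equals $S(e_s\otimes p)$ if
$s<d$, and is zero otherwise. By Lemma~\ref{lm:cut},
$\cV_K\subseteq S(\R^d\otimes\cP)$ with $\dim\cP\le w$. The orthogonal projector $Q$
onto $\R^d\otimes\cP$ satisfies
\[
\operatorname{tr}(\Xi^{\T}Q\Xi)=(\dim\cP)/d\le rw/w_* .
\]
So $\Xi^{\T}Q\Xi$ has a unit eigenvector $a$ with eigenvalue $\mu\le w/w_*$. Put
$y=(I-Q)\Xi a$. Then $\Xi^{\T}y=(1-\mu)a$ and $\|y\|^2=1-\mu$, and the component of $y$
orthogonal to $\cR(\Xi)$ has squared norm $\mu(1-\mu)$. The vector $u=S^{-1}y$ is
orthogonal to $\cV_K$, and
\[
\|Xu\|=\|Sy\|\ge1-\mu,\qquad \|u\|^2=(1-\mu)^2+\mu(1-\mu)/\eps .
\]
Every symmetric $\widetilde X$ with range in $\cV_K$ annihilates $u$. The error is
therefore at least $\|Xu\|/\|u\|$, which is at least \eqref{eq:exact}.
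\end{proof}

On this equation, Theorem~\ref{thm:upper} gives the error $\eps$ with width $w_*$.
With one column fewer, \eqref{eq:exact} is at least $\sqrt{\eps/w_*}$, and its ratio to
$\eps$ is unbounded as $\eps\to0$. With width at most $\eps w_*/2$, the error is at
least $\|X\|/\sqrt2$.

\subsection{Normal State Matrices}\label{ssec:normal}
The matrix $A$ above is far from normal when $\eps$ is small. We now show that the
quadratic term alone can force a width of the same order.

For the rest of the paper, let $N=2^k$ and $\rho=2^{-1/N}$. Let $\Pi$ be the cyclic
shift on $\R^N$, $\Pi e_t=e_{(t+1)\bmod N}$, and let
\begin{equation}\label{eq:M}
M=0\oplus\rho\Pi\in\R^{(N+1)\times(N+1)} .
\end{equation}
This defines a normal stable matrix $A$. We write vectors as $x=[x_\star;\hat x]$ with
a scalar $x_\star$, and put $e_\star=[1;0]$. With $\hat x\in\C^N$ we associate the
polynomial $\hat x(z)=\sum_t\hat x_tz^t$. Then
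\begin{equation}\label{eq:fourier}
(\Pi\hat x)(z)=z\,\hat x(z)\quad\text{if }z^N=1,\qquad
\hat u^*\hat x=\frac1N\sum_{z^N=1}\overline{\hat u(z)}\,\hat x(z).
\end{equation}
Since $\rho^{2N}=1/4$, we also have
\begin{equation}\label{eq:D}
D:=\sum_{t\ge0}\rho^{2t}(\Pi^te_0)(\Pi^te_0)^{\T}
=\tfrac43\diag(1,\rho^2,\dots,\rho^{2N-2}),\qquad \tfrac13I\le D\le\tfrac43I .
\end{equation}

Call a real polynomial $h$ \emph{admissible} if $\deg h<N$, $\|h\|_\infty\le1$ and
$h(0)\ge0$. Fix $\beta=1/100$, and let
\begin{equation}\label{eq:q}
q(z)=\beta\bigl[h(z)+1-h(0)-(h(1)+1-h(0))z^N\bigr].
\end{equation}
As $q(1)=0$, we can write $q(z)=(1-z)\sum_{t<N}b_tz^t$. For $0<\eps\le1$, let
$\mathrm{CARE}(h,\eps)$ be the equation with $m=l=1$ given by \eqref{eq:M} and
\begin{equation}\label{eq:BV}
\sqrt2\,V_0=[1;\sqrt\eps\,e_0],\qquad B=[0;\hat B],\qquad
\hat B_t=\sqrt{2/\eps}\;\rho^{-t}b_t .
\end{equation}
The next lemma shows that exact doubling behaves well on these equations, and that
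the feedback writes $h$ into the first column of $X$.

\begin{lemma}\label{lm:family}
For admissible $h$ and $0<\eps\le1$, the following hold for $\mathrm{CARE}(h,\eps)$
and all $j\ge0$.
\begin{enumerate}[(a)]
\item $I\le I+Y_j^{\T}Y_j<1.01\,I$.
\item $0.99\le\|H_j\|\le\|X\|\le\frac73$ and
$\lambda_2(H_j)\le\lambda_2(X)\le\frac43\eps$.
\item $\|X-H_j\|\le4\,(4/9)^{2^{j-k}}$.
\item For some $\alpha\in\R$, the last $N$ entries of $Xe_\star$ form the vector
$\sqrt\eps\,(\xi+\Delta)$, where
\[
\xi=\alpha e_0-\tfrac43\beta^2h(\rho\Pi)e_0,\qquad \|\Delta\|\le0.06\,\beta^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:family}.
\end{proof}

If $\cR(\widetilde X)\subseteq\cV$, then $\widetilde Xe_\star\in\cV$. So (d) gives, for
every real or complex subspace $\cV$,
\begin{equation}\label{eq:reduce}
\err(\cV)\ge\dist(Xe_\star,\cV)\ge
\sqrt\eps\,\Bigl(\min_{x\in\cV}\|\xi-\hat x/\sqrt\eps\|-0.06\,\beta^2\Bigr).
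\end{equation}
It remains to find a bounded polynomial whose coefficients cannot be compressed. We
use Golay's complementary polynomials \cite{Golay}, with the delays permuted as in
\cite{Bud,DJ}.

\begin{theorem}\label{thm:normal}
Let $k\ge4$ be even. There is an explicit admissible $h$ such that, for every
$0<\eps\le1$, the following hold for $\mathrm{CARE}(h,\eps)$.
\begin{enumerate}[(a)]
\item Some scheme of width at most one has error at most $4\sqrt\eps$.
\item Every scheme of width less than $2^{k/2-1}$, of any depth, has error at least
$10^{-5}\sqrt\eps$.
\item Some scheme of depth $k+1$ and width at most $2^{k/2}$ has error at most
$\frac43\eps$.
\end{enumerate}
\end{theorem}
\begin{proof}
Parts (a) and (c) hold for every admissible $h$. They follow from
Lemma~\ref{lm:family}(b), using Theorem~\ref{thm:diss} with $\lambda=\frac32\eps$ for
(a), and Theorem~\ref{thm:upper} with $k+1$ in place of $k$ for (c).

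For (b), let $L=2^{k/2}$ and $(d_1,\dots,d_k)=(1,L,2,2L,\dots,L/2,L^2/2)$. Define
\[
P_0=Q_0=1,\qquad P_i=P_{i-1}+z^{d_i}Q_{i-1},\qquad Q_i=P_{i-1}-z^{d_i}Q_{i-1}.
\]
By the parallelogram law, $|P_k|^2+|Q_k|^2=2N$ on the unit circle. Hence
$h=P_k/\sqrt{2N}$ is admissible. By induction, for $x_i\in\{0,1\}$ the coefficient of
$z^{x_1d_1+\dots+x_kd_k}$ in $P_k$ is $(-1)^{x_1x_2+\dots+x_{k-1}x_k}$, and in $Q_k$ it
has the extra factor $(-1)^{x_k}$. Let $0\le s,t<L$ have the binary digits $s_i,t_i$
for $1\le i\le k/2$, least significant first, and put $t_0=0$. Then
\[
h_{s+Lt}=(2N)^{-1/2}(-1)^{\sum_is_i(t_i+t_{i-1})}.
\]
The map $(t_i)_i\mapsto(t_i+t_{i-1})_i$ is a bijection modulo $2$. Thus these signs
form an $L\times L$ Hadamard matrix, and all singular values of $[h_{s+Lt}]_{s,t}$
equal $(2L)^{-1/2}$.

For $\hat x\in\R^N$, write $\mat(\hat x)=[\hat x_{s+Lt}]_{s,t}\in\R^{L\times L}$. The
matrix
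\[
\mat\bigl(h(\rho\Pi)e_0\bigr)=\diag(\rho^s)\,[h_{s+Lt}]_{s,t}\,\diag(\rho^{Lt})
\]
has all its singular values at least $\rho^{N-1}(2L)^{-1/2}\ge\frac12(2L)^{-1/2}$.

Now take a scheme of width $w<L/2$, and apply Lemma~\ref{lm:cut} with $j=k/2$. If
$x=M^{iL}\breve V_jp$ with $p\in\cP$, then $\mat(\hat x)$ has at most one nonzero
column, and that column lies in $\diag(\rho^s)\cP$. Therefore $\mat(\hat x)$ has rank
at most $w$ for every $x\in\cV_K$, and $\mat(\alpha e_0-\hat x/\sqrt\eps)$ has rank at
most $w+1\le L/2$. The Eckart--Young theorem in the Frobenius norm gives
\[
\|\xi-\hat x/\sqrt\eps\|\ge\tfrac43\beta^2\cdot\sqrt{L/2}\cdot\tfrac12(2L)^{-1/2}
=\tfrac13\beta^2 .
\]
Part (b) now follows from \eqref{eq:reduce}.
\end{proof}

\begin{remark}
The obstruction is caused by the feedback. If $B$ is replaced by $0$ in \eqref{eq:BV},
then $X-2V_0V_0^{\T}=MXM^{\T}$ has norm at most $\frac43\eps$, so width one already
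gives the error $O(\eps)$. In Theorem~\ref{thm:normal}, $\|B\|$ grows like
$\eps^{-1/2}$, while $A$ and the kernels do not depend on $\eps$. We have not optimized
the constant $10^{-5}$.
\end{remark}

\subsection{Variable Shifts}
The last example is built for a given shift and for powers of two. One may hope to
escape it by tuning $\gamma$, or by using a new shift in each doubling step, a
possibility raised in \cite[Section~3.3]{Pol}. The following model allows both.

\begin{definition}\label{def:var}
A \emph{variable-shift scheme} of depth $K\ge1$, with powers at most $\tau$, is a
sequence of subspaces of $\C^n$ with $\cV_0=\cR(C^{\T})$ and
\[
\cV_j\subseteq\cV_{j-1}
+\bigl[(A^{\T}-\gamma_jI)^{-1}(A^{\T}+\gamma_j'I)\bigr]^{t_j}\cV_{j-1}
\qquad(1\le j\le K).
\]
Here $\gamma_j,\gamma_j'\in\C$, no $\gamma_j$ is an eigenvalue of $A$, and the $t_j$
are integers with $1\le t_j\le\tau$. Width and error are defined as before.
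\end{definition}

\begin{theorem}\label{thm:shifts}
For every $N=2^k\ge4$ there is an admissible $h$ with the following property. For
every $0<\eps\le1$, every variable-shift scheme for $\mathrm{CARE}(h,\eps)$ of depth
$K$, width $w$ and powers at most $\tau$, where
\begin{equation}\label{eq:tradeoff}
Kw^2\ln(2\tau N)\le N/400,
\end{equation}
satisfies $\err(\cV_K)\ge\dist(Xe_\star,\cV_K)\ge10^{-5}\sqrt\eps$.
\end{theorem}
\begin{proof}
The proof is a counting argument, so $h$ is not explicit; see
Appendix~\ref{app:shifts}.
\end{proof}

\begin{corollary}\label{cor:shifts}
On the equations of Theorem~\ref{thm:shifts}, an error below $10^{-5}\sqrt\eps$
requires
\begin{enumerate}[(a)]
\item width $w>2^{k/2}/(17(K+k+1))$, for a scheme \eqref{eq:scheme} of depth $K$ with
any shift $\gamma>0$;
\item $d>N/(400\ln(2N))$, for a rational Krylov subspace
\[
\Bigl\{p(A^{\T})\prod_{j=1}^d(A^{\T}-\gamma_jI)^{-1}C^{\T}:\ \deg p\le d\Bigr\},
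\qquad d\ge1,
\]
with any complex poles $\gamma_j$ outside the spectrum of $A$.
\end{enumerate}
\end{corollary}
\begin{proof}
For a shift $\gamma$, we have $2\gamma V_0=MC^{\T}-C^{\T}$. So a scheme of depth $K$ and
width $w\ge1$, preceded by $\cR(C^{\T})$, is a variable-shift scheme of depth $K+1$ and
width $w$ with $\tau=2^K$. It must violate \eqref{eq:tradeoff}, and (a) follows from
$400\ln2<17^2$. Width zero is excluded by Lemma~\ref{lm:family}(b).

For (b), factor $p$ into $d$ polynomials of degree at most one. The $j$th factor,
divided by $z-\gamma_j$, is a linear combination of $1$ and
$(z+1-\gamma_j)/(z-\gamma_j)$. Hence each vector of the subspace lies in the last space
of a variable-shift scheme with $K=d$ and $w=\tau=1$. If \eqref{eq:tradeoff} holds,
each such vector is at distance at least $10^{-5}\sqrt\eps$ from $Xe_\star$.
\end{proof}

Part (b) applies to the subspaces used by the RKSM and the RADI iteration. The product
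$Kw^2$ in \eqref{eq:tradeoff} is the right quantity, as a variant of the
Paterson--Stockmeyer method \cite{PS} shows.

\begin{theorem}\label{thm:ps}
Consider any CARE with stable $A$, $l=1$ and $n\ge2$. Let $b\le\sqrt n$ be a power of
two. Some variable-shift scheme of depth $\lceil n/b^2\rceil+2\log_2b$, width at most
$2b$ and powers at most $2n$ has error at most $\lambda_2(X)$.
\end{theorem}
\begin{proof}
Let $M$ and $V_0$ belong to the given CARE, and put $d=\lceil n/b^2\rceil$. As in the
proof of Theorem~\ref{thm:upper}, a dominant eigenvector of $X$ equals $p(M)V_0$ with
$\deg p<n$. Write $p(z)=\sum_{i<b}z^{ibd}p_i(z)$ with $\deg p_i<bd$.

The first $1+\log_2b$ steps generate $V_0,\dots,V_{b-1}$. Keeping these vectors, we
compute all $b$ vectors $p_i(M)V_0$ simultaneously by $d-1$ steps of Horner's rule in
$M^b$. A further $\log_2b$ steps, with the powers $bd,2bd,\dots$, combine them in pairs
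into $p(M)V_0$. No power exceeds $b^2d\le2n$.
\end{proof}

Here $Kw^2\le8n+8b^2\log_2b$, which matches \eqref{eq:tradeoff} up to logarithmic
factors.

\section{A Lower Bound for Causal Truncation}\label{sec:causal}
The schemes of Section~\ref{sec:schemes} choose their early subspaces with knowledge of
later iterates. The \dsdat\ has no such knowledge.

\begin{definition}
A \emph{causal rule} produces a scheme of finite depth. At stage $j$ it selects $\cV_j$,
and decides whether to stop, as a function of $B$, $C$, $\breve U_j$, $\breve V_j$ and a
random seed that is independent of the equation.
\end{definition}

A causal rule thus sees everything that the untruncated dSDA has computed by stage $j$.
The \dsdat\ with prescribed tolerances is causal. Indeed, if
$\mathcal Q_{j-1}^V=\breve V_{j-1}Z$, then
$M^{2^{j-1}}\mathcal Q_{j-1}^V=\breve V_j[0;Z]$, and the same holds for the dual basis.
Residual tests are causal too, because $A^{\T}V_t=C^{\T}+V_t+2\sum_{s<t}V_s$.

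That a truncation based on a subsystem can discard states which matter later is a known
weakness of real-space renormalization, and it motivated White's method \cite{White}.
In doubling, the loss can be permanent because of aliasing. After stage $j$, modes with
the same eigenvalue of $M^{2^j}$ are multiplied by the same factors. We hide one
dominant mode among many such modes.

\begin{theorem}\label{thm:causal}
Let $0<\eps\le1$ and $N=2^k\ge40/\eps$. There is a finite family of CAREs of order
$N+1$, with normal stable $A$, $l=1$ and $B=0$, that has the following properties.
\begin{enumerate}[(a)]
\item For every member and every $j\ge0$,
\[
1\le\|H_j\|\le\|X\|\le8,\qquad \lambda_4(H_j)\le\lambda_4(X)\le4\eps,\qquad
\|X-H_j\|\le8\cdot4^{-2^{j-k}},
\]
and some scheme of depth $j$ and width at most three has error at most
$4\eps+\|X-H_j\|$.
\item For every causal rule there is a member on which, with probability at least
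$1/2$, the rule has width greater than $\eps^2N/320$ or error at least $1/12$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $L$ be the largest power of two with $L\le\eps N/10$. Then $L\ge4$ and
$L>\eps N/20$. The set
\[
\Theta=\{z:\ z^L=1,\ \pi/2\le\arg z<\pi\}
\]
has $L/4$ elements. For $\theta\in\Theta$, define on the $N$th roots of unity
\[
\nu_\theta(z)=\eps+\mathbf 1_{\{\theta,\bar\theta\}}(z)
-\frac1N\sum_{|d|\le L}(\theta^d+\bar\theta^d)z^d .
\]
The last term is real, and its modulus is at most $(4L+2)/N\le\eps/2$. So $\nu_\theta$
is positive, and $\nu_\theta(\bar z)=\nu_\theta(z)$. Hence there is a real vector
$\hat c$ with $\hat c(z)=\nu_\theta(z)^{1/2}$ for $z^N=1$. We take $M$ from
\eqref{eq:M}, $B=0$ and $C^{\T}=[\sqrt2;\hat c]$.

Since $2L<N$, the average $\frac1N\sum_z\nu_\theta(z)z^d$ equals $\eps$ for $d=0$ and
vanishes for $0<|d|\le L$. By \eqref{eq:fourier}, the Gram matrix of
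$C^{\T},MC^{\T},\dots,M^LC^{\T}$ does not depend on $\theta$. We may therefore apply to
each equation an orthogonal change of coordinates after which these $L+1$ vectors are
the same for all $\theta$. The resulting equations form our family. They share $B$, $C$,
all $U_t=0$, and $V_t=\frac12M^t(M-I)C^{\T}$ for $t<L$. Widths and errors are
orthogonally invariant, so we estimate them in the original coordinates.

\smallskip
\emph{Proof of (a).} We have $v:=\sqrt2V_0=[-1;\hat v]$ with
$\hat v(z)=(\rho z-1)(\nu_\theta(z)/2)^{1/2}$ for $z^N=1$, and
$X=\sum_{t\ge0}(M^tv)(M^tv)^{\T}$. The leading entry of $X$ is $1$, and its trailing
block is $\hat X=\hat v(\Pi)D\,\hat v(\Pi)^{\T}$. By \eqref{eq:fourier} and \eqref{eq:D},
\begin{equation}\label{eq:two}
\frac1{3N}\sum_{z^N=1}|\hat v(z)\hat u(z)|^2\le\hat u^*\hat X\hat u\le
\frac4{3N}\sum_{z^N=1}|\hat v(z)\hat u(z)|^2\qquad(\hat u\in\C^N).
\end{equation}
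Here $|\hat v(z)|^2\le2\nu_\theta(z)$, which is at most $5$ at $\theta,\bar\theta$ and at
most $3\eps$ at the other roots. Hence $\|X\|\le1+\|\hat X\|\le8$. Also
$\|H_0\|=\|v\|^2\ge1$. The bound on $\|X-H_j\|$ follows from
$X-H_j=M^{2^j}X(M^{\T})^{2^j}$ and $\|M\|=\rho$.

Let $\mathcal S$ consist of the real vectors $x$ for which $\hat x(z)$ vanishes at all
$N$th roots of unity other than $\theta,\bar\theta$. It has dimension three and is
invariant under $M^{\T}$. By \eqref{eq:two}, $x^{\T}Xx\le4\eps\|x\|^2$ on
$\mathcal S^\perp$, so $\lambda_4(X)\le4\eps$. The spaces $\cV_j=H_j\mathcal S$ form a
scheme, because $H_{j+1}=H_j+M^{2^j}H_j(M^{\T})^{2^j}$. Let $P$ be the orthogonal
projector onto $H_j^{1/2}\mathcal S$, and put $\widetilde X=H_j^{1/2}PH_j^{1/2}$. Then
$\cR(\widetilde X)\subseteq\cV_j$. Moreover, $0\le H_j-\widetilde X\le X$, and
$H_j-\widetilde X$ vanishes on $\mathcal S$. Thus $\|H_j-\widetilde X\|\le4\eps$.

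\smallskip
\emph{Proof of (b).} Fix the seed, and let $2^j=L$. Up to stage $j$, the rule acts in the
same way on all members. So Lemma~\ref{lm:cut} holds for all of them with one subspace
$\cP$, which we regard as a space of polynomials of degree less than $L$. If
$\dim\cP>\eps^2N/320$, the width exceeds this number on every member. Suppose instead
that $\dim\cP\le\eps^2N/320\le\eps L/16$.

Let $Q$ be the orthogonal projector in $\C^\Theta$ onto the complex span of the vectors
$(p(\rho z))_{z\in\Theta}$, $p\in\cP$. Its trace is at most $\eps L/16$. Hence at least
half of the $\theta\in\Theta$ satisfy $\mu:=Q_{\theta\theta}\le\eps/2$. Fix such a
$\theta$, and consider the corresponding member.

Multiplication of $x$ by $M^L$ multiplies all the values $\hat x(z)$, $z\in\Theta$, by the
same number $\rho^L$. By \eqref{eq:cut}, for each $x\in\cV_K$ there is thus a $p\in\cP$
with $\hat x(z)=\hat v(z)p(\rho z)$ for all $z\in\Theta$. Put $y=(I-Q)e_\theta$, and
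define $u=[0;\hat u]$ by
\[
\hat u(z)=y_z/\overline{\hat v(z)}\quad(z\in\Theta),\qquad
\hat u(z)=0\quad(z^N=1,\ z\notin\Theta).
\]
By \eqref{eq:fourier}, $u$ is orthogonal to $\cV_K$. We have $y_\theta=\|y\|^2=1-\mu$. On
$\Theta$ we have $|\rho z-1|\ge1$, so $|\hat v(z)|^2\ge\eps/4$ there, and
$|\hat v(\theta)|^2\ge1/2$. Together with \eqref{eq:two}, this gives
\[
N\|u\|^2\le2(1-\mu)^2+\frac{4\mu(1-\mu)}{\eps}\le4(1-\mu),\qquad
N\,u^*Xu\ge\frac{1-\mu}3 .
\]
The error is at least $u^*Xu/\|u\|^2\ge1/12$.

For every seed, the event in (b) therefore occurs on at least half of the members.
Averaging over the seed completes the proof.
\end{proof}

For fixed $\eps<1/48$, a causal rule thus needs a fixed fraction of the $2^k$ untruncated
columns to reach an accuracy for which three columns suffice.

\begin{remark}\label{rk:dual}
In \cite{GCLLb}, $B$ has full column rank and the dual iterates are truncated as well.
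Neither point affects our lower bounds. Regard each example as having $m=1$, and replace
$(A,B,C)$ by $(A\oplus(-1),[B;b],[C,0])$ with $b\ne0$. Then $X$ becomes $X\oplus0$, $V_t$
becomes $[V_t;0]$, and $Y_j$ is unchanged, so the bounds persist. The dual iterates are
$G_j=2\breve U_j(I+Y_jY_j^{\T})^{-1}\breve U_j^{\T}$ \cite{GCLLa}. They keep their leading
$n\times n$ blocks, and their last diagonal entries are at least
$b^2/(2+2\|Y_0\|^2)$. By interlacing, $\lambda_2(G_j)/\lambda_1(G_j)\to0$ as
$b\to\infty$, uniformly in $j$. So all dual iterates may be assumed to have numerical rank
one.
\end{remark}

\section{Conclusions}\label{sec:concl}
A solution of low numerical rank, exact iterates of low numerical rank and
well-conditioned kernels do not ensure that decoupled doubling can run with small bases.
If the truncation may use knowledge of the solution, the worst-case width for nearly
optimal accuracy is the geometric mean of the target rank $r$ and the untruncated size
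$2^kl$, for the parameters of Theorem~\ref{thm:exact}. For $l=r=1$ this order persists
for normal $A$. Up to logarithmic factors, it also persists for arbitrary shifts and
$O(\log n)$ doubling steps. For causal rules at a prescribed shift and a fixed accuracy,
the worst-case width is proportional to the untruncated size. A rank guarantee for the
\dsdat\ must therefore use more than normality and the eigenvalues of $X$, for example
the damping of $A$, which is very weak in our normal examples.

\appendix
\section{Proof of Lemma~\ref{lm:family}}\label{app:family}
We use the Toeplitz form of the kernel, which is studied in \cite{GL}, and derive what we
need from \eqref{eq:dsda}. Let
\[
g(z)=\frac{q(z)}{1-z^N/2}=\sum_{t\ge0}g_tz^t,\qquad g_t=0\quad(t<0).
\]
By \eqref{eq:q}, $g_0=\beta$, $\|q\|_\infty\le4\beta$ and $\|g\|_\infty\le8\beta$. By
\eqref{eq:BV}, $B^{\T}V_t=2^{-\lfloor t/N\rfloor}b_{t\bmod N}$. Hence
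$g(z)=(1-z)\sum_{t\ge0}B^{\T}V_tz^t$. Since $2U_0^{\T}=B^{\T}(M-I)$, it follows that
\[
Y_0=g_0,\qquad 2U_s^{\T}V_t=B^{\T}(V_{s+t+1}-V_{s+t})=g_{s+t+1}.
\]
By induction in \eqref{eq:dsda}, the $(s,t)$ entry of $Y_j$ is $g_{s+t+1-2^j}$.

Let $\cT=[g_{s-t}]_{s,t\ge0}$ be the lower triangular Toeplitz operator on $\ell^2$. Its
norm is $\|g\|_\infty$. Reversing the rows of $Y_j$ gives the transpose of the leading
$2^j\times2^j$ section of $\cT$. As $\cT$ is lower triangular, $I+Y_j^{\T}Y_j$ is the
leading section of
\[
\cF:=I+\cT\cT^{\T},\qquad I\le\cF\le(1+64\beta^2)I .
\]
This proves (a).

Define $\Psi:\R^{N+1}\to\ell^2$ by $(\Psi x)_t=\sqrt2\,V_t^{\T}x$. With
$\delta=(1,0,0,\dots)$,
\[
\Psi x=x_\star\delta+\sqrt\eps\,\hat\Psi\hat x,\qquad
(\hat\Psi\hat x)_t=\rho^t\hat x_{t\bmod N},\qquad \hat\Psi^{\T}\hat\Psi=D .
\]
By \eqref{eq:dsda}, $x^{\T}H_jx$ is the maximum of $2y^{\T}\Psi x-y^{\T}\cF y$ over the
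sequences $y$ supported on $\{0,\dots,2^j-1\}$. Letting $j\to\infty$ and completing the
square, we obtain
\begin{equation}\label{eq:var}
X=\Psi^{\T}\cF^{-1}\Psi,\qquad
x^{\T}(X-H_j)x=\min_y\,(y^x-y)^{\T}\cF(y^x-y),
\end{equation}
where $y^x=\cF^{-1}\Psi x$ and the minimum is over the same sequences.

In particular, $X\le\Psi^{\T}\Psi$. By \eqref{eq:D}, $\|X\|\le1+\frac43\eps$, and
$x^{\T}Xx\le\frac43\eps\|x\|^2$ when $x_\star=0$. Also
$\|H_0\|=(1+\eps)/(1+\beta^2)\ge0.99$. Together with $H_0\le H_j\le X$, this proves (b).

For (c), let $\kappa=(3/2)^{1/N}$ and $\|y\|_\kappa^2=\sum_t\kappa^{2t}y_t^2$. The maximum
principle for $q(z)/z^N$ outside the unit disc gives $|q|\le6\beta$ on $|z|=\kappa$, so
$|g|\le24\beta$ there. Conjugation by $\diag(\kappa^t)$ turns $\cT$ into the Toeplitz
operator of $g(\kappa z)$, and $\cT^{\T}$ into the transposed Toeplitz operator of
$g(z/\kappa)$. Hence $\cT\cT^{\T}$ has norm at most $24\beta\cdot8\beta<0.02$ with respect
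to $\|\cdot\|_\kappa$. Since $(\kappa\rho)^N=3/4$, we have
$\|\hat\Psi\hat x\|_\kappa^2\le\frac{16}7\|\hat x\|^2$, and so
$\|\Psi x\|_\kappa^2\le\frac{23}7\|x\|^2$. The Neumann series for $\cF^{-1}$ now gives
$\|y^x\|_\kappa^2\le3.5\|x\|^2$. Taking for $y$ in \eqref{eq:var} the first $2^j$ entries
of $y^x$, we get
\[
x^{\T}(X-H_j)x\le1.01\,\kappa^{-2^{j+1}}\|y^x\|_\kappa^2\le4\,(4/9)^{2^{j-k}}\|x\|^2 .
\]

For (d), note that $\Psi e_\star=\delta$, $\cT^{\T}\delta=\beta\delta$, and
$\cT\delta=\mathbf g:=(g_t)_{t\ge0}$. Therefore
\[
\cF^{-1}\delta=\delta-\beta\cF^{-1}\mathbf g
=\delta-\beta\mathbf g+\beta(I-\cF^{-1})\mathbf g .
\]
The last term has norm at most $\beta\cdot64\beta^2\cdot8\beta=512\beta^4$. By
\eqref{eq:var}, the last $N$ entries of $Xe_\star$ are
$\sqrt\eps\,\hat\Psi^{\T}\cF^{-1}\delta$. We have
$\hat\Psi^{\T}y=\sum_ty_t(\rho\Pi)^te_0$ and $(\rho\Pi)^N=\frac12I$, so
\[
\hat\Psi^{\T}(\delta-\beta\mathbf g)=e_0-\tfrac43\beta\,q(\rho\Pi)e_0
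=\alpha e_0-\tfrac43\beta^2h(\rho\Pi)e_0
\]
for some $\alpha\in\R$. The remainder $\Delta$ satisfies
$\|\Delta\|\le\sqrt{4/3}\cdot512\beta^4\le0.06\,\beta^2$. \qed

\section{Proof of Theorem~\ref{thm:shifts}}\label{app:shifts}
We compare the number of parameters of a scheme with the number of independent signs that
$h$ can carry. The argument follows the pattern of \cite{PS,Warren}. We may assume that
\eqref{eq:tradeoff} holds for some positive integers $K,w,\tau$, so that $\ln N\le N/400$.

\smallskip
\emph{A family of admissible polynomials.} Let $N'=N/2$, $R=N/4$ and
$\zeta=\exp(2\pi\mathrm i/N')$. The normalized Fej\'er kernel
\[
\Phi(z)=(N')^{-2}\sum_{|t|<N'}(N'-|t|)z^t
\]
is nonnegative on the unit circle. It satisfies $\Phi(1)=1$, $\Phi(\zeta^i)=0$ for
$0<i<N'$, and $\sum_{i=0}^{N'-1}\Phi(z\zeta^{-i})=1$. Extend
$\sigma=(\sigma_1,\dots,\sigma_R)\in\{\pm1\}^R$ by $\sigma_0=0$ and
$\sigma_{N'-i}=\sigma_i$, and put
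\[
f_\sigma(z)=\tfrac12z^{N'}\sum_{i=0}^{N'-1}\sigma_i\Phi(z\zeta^{-i}),\qquad
h_\sigma(z)=f_\sigma(z/\rho).
\]
Then $f_\sigma$ is a real polynomial of degree less than $N$, with $f_\sigma(0)=0$ and
$\|f_\sigma\|_\infty\le\frac12$. By the maximum principle,
$\|h_\sigma\|_\infty\le\rho^{-N}\|f_\sigma\|_\infty\le1$. So $h_\sigma$ is admissible. Since
$h_\sigma(\rho\zeta^i)=\sigma_i/2$, the vector $\xi$ of Lemma~\ref{lm:family}(d) satisfies
\begin{equation}\label{eq:xi}
\xi(\zeta^i)=\alpha-\tfrac23\beta^2\sigma_i\qquad(1\le i\le R).
\end{equation}

\emph{Sign vectors of schemes.} Put $\varphi_i(x)=\hat x(\zeta^i)/\sqrt\eps$. By
\eqref{eq:fourier}, \eqref{eq:BV} and Remark~\ref{rk:real},
\[
\varphi_i(A^{\T}x)=a_i\varphi_i(x),\quad \varphi_i(C^{\T})=c_i,\qquad\text{where }
a_i=\frac{\rho\zeta^i+1}{\rho\zeta^i-1},\quad c_i=\frac{\sqrt2}{\rho\zeta^i-1}.
\]
The numbers $a_i,c_i$ depend on neither $\sigma$ nor $\eps$.

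Take a variable-shift scheme of depth $K$ and width $w$, and a vector $x\in\cV_K$. For
$j<K$, choose an $n\times w$ matrix $W_j$ whose columns span $\cV_j$, with
$W_0=C^{\T}e_0^{\T}$. Put $W_K=xe_0^{\T}$. There are $E_j,E_j'\in\C^{w\times w}$ with
\[
W_j=W_{j-1}E_j+\bigl[(A^{\T}-\gamma_jI)^{-1}(A^{\T}+\gamma_j'I)\bigr]^{t_j}W_{j-1}E_j'
\qquad(1\le j\le K).
\]
Consequently, with the factors ordered from left to right,
\[
\varphi_i(x)=c_i\,e_0^{\T}\prod_{j=1}^K
\Bigl(E_j+\Bigl(\frac{a_i+\gamma_j'}{a_i-\gamma_j}\Bigr)^{t_j}E_j'\Bigr)e_0 .
\]

Fix $t_1,\dots,t_K$, and regard $\alpha$ as a free real variable. Then
\[
\bigl(\alpha-\operatorname{Re}\varphi_i(x)\bigr)\prod_{j=1}^K|a_i-\gamma_j|^{2t_j}
\]
has the same sign as $\alpha-\operatorname{Re}\varphi_i(x)$. It is a real polynomial of
degree at most $K(2\tau+1)\le3K\tau$ in $\alpha$ and in the real and imaginary parts of
$\gamma_j$, $\gamma_j'$ and the entries of $E_j$, $E_j'$. There are $1+4K+4Kw^2$ variables,
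which we pad to $P=9Kw^2$. By \eqref{eq:tradeoff}, $P\le R$. We apply
Lemma~\ref{lm:warren} and sum over the at most $\tau^K$ choices of the powers. The number
of sign vectors of $(\alpha-\operatorname{Re}\varphi_i(x))_{i=1}^R$ is then at most
\[
\tau^K\Bigl(\frac{8\mathrm e\cdot3K\tau\cdot N/4}{9Kw^2}\Bigr)^{9Kw^2}
\le(2\tau N)^{10Kw^2}\le\mathrm e^{N/40}.
\]
At most $N^2\le\mathrm e^{N/200}$ pairs $(K,w)$ occur in \eqref{eq:tradeoff}, and for each
pair it suffices to take the largest $\tau$ allowed. So all schemes that satisfy
\eqref{eq:tradeoff}, for all $\sigma$, $\eps$ and $\alpha$, give at most
$\mathrm e^{0.03N}$ sign vectors in total.

\smallskip
\emph{Choice of $\sigma$.} By Hoeffding's inequality, a uniformly random $\sigma$ agrees
with a given vector of $\{-1,0,1\}^R$ in at least $3R/4$ places with probability at most
$\mathrm e^{-R/8}=\mathrm e^{-N/32}$. Since $0.03<1/32$, some $\sigma$ differs from each of
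the sign vectors above in more than $R/4=N/16$ places. Let $h=h_\sigma$.

Consider a scheme satisfying \eqref{eq:tradeoff}, a vector $x\in\cV_K$, and the number
$\alpha$ of Lemma~\ref{lm:family}(d). At each place where the sign of
$\alpha-\operatorname{Re}\varphi_i(x)$ differs from $\sigma_i$, \eqref{eq:xi} gives
$|\xi(\zeta^i)-\varphi_i(x)|\ge\frac23\beta^2$. The $\zeta^i$ are distinct $N$th roots of
unity, so \eqref{eq:fourier} yields
\[
\|\xi-\hat x/\sqrt\eps\|\ge\tfrac14\cdot\tfrac23\beta^2=\tfrac16\beta^2 .
\]
The theorem follows from \eqref{eq:reduce}, because $(\frac16-0.06)\beta^2>10^{-5}$. \qed

\end{document}
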